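# Error Exponents of a Pruned Global Head in Personalized Federated Learning: The Exact Region for Gaussian Linear Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) with partial pruning and personalization, every device applies its own mask to one global part and refits a private part. We determine how accurate the pruned models can be simultaneously when the global part is an $n\times r$ linear head, the target head is Gaussian, and error is measured on the worst input. If $r/n\to\alpha$, pruning ratios below $\alpha$ are known to be free. We consider ratios $\alpha+t\gamma_k$ and errors $e^{-E_k/t}$, with $n\to\infty$ and then $t\to0$. For any fixed number of devices and arbitrary masks, a construction and a matching lower bound show that the attainable vectors $\gamma$ form an explicit polytope, up to its boundary. For $\alpha\le1/2$, all devices compete for a single entropy budget. For $\alpha>1/2$, one head can store several solutions in disjoint positions, and this beats all nested masks when the exponents differ. The worst device is best served by allocating bandwidth to minimize the largest pruning ratio. The construction proves existence and is not an efficient training algorithm.

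**Index Terms.** Model pruning, personalization, federated learning, error exponents, random subspaces, bandwidth allocation.

## I. Introduction

Wireless devices differ in their data and in the number of weights they can process before a deadline. Partial personalization addresses the first difference [2], and pruning addresses the second. Liu, Ratnarajah, Sellathurai and Eldar [1] combine them: each device keeps a private feature extractor and prunes a shared head at its own ratio $\rho_k$. They assume a squared pruning error of at most $\rho_kD^2$ and accordingly allocate bandwidth to minimize $\sum_k\rho_k$. We ask how small the errors can really be when all pruned heads must be cut from the same weights.

To support unequal devices, nested submodels were used in [3] and [4]. In [5], convergence under arbitrary masks was bounded in terms of an assumed pruning error. In [6], the bias of subnetwork training was computed for quadratic losses. However, these works do not determine the best errors that one shared model can offer.

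To exploit changes of basis between layers, weights were rotated before compression in [7]. In [8], elimination was used to remove $r^2-r$ parameters from a rank-$r$ factorization without loss. Beyond this lossless point, the closest results concern a single nearly sparse vector. In [9], all sufficiently tall row submatrices of a Gaussian matrix were shown to be well conditioned. In [10] and [11], the entropy exponent of the least singular value was found for square and nearly square submatrices. Our problem needs a proportional number of extra zeros, a whole basis of such vectors, and agreement between the bases of different devices. It is analogous to successive refinement in source coding [12].

The contributions are as follows.

- For a Gaussian linear target and worst-input error, we find the exponent region near the lossless ratio. The lower bound allows arbitrary masks, weights and personalized maps.
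- We show that the region changes form at $\alpha=1/2$. Above this value, for unequal exponents, it contains points that neither nested masks nor small perturbations of an exact solution can reach.
- We give the bandwidth allocation that minimizes the worst device's error. In an example, it gives zero error while the allocation of [1] leaves one device with no head.

Section II sets up the model, and Section III states the region. Section IV treats bandwidth, Section V gives examples, and Section VI concludes. The main proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. Global Head and Personalized Parts

Let $\mathcal K=\{1,\dots,K\}$ be the set of devices. Device $k$ has its own feature map $\phi_k$, whose range is the unit ball of $\mathbb R^r$. Its target output is $G\phi_k(x)$, where $G\in\mathbb R^{n\times r}$ has independent $N(0,1/n)$ entries. We write $U$ for the column space of $G$. We assume $r/n\to\alpha\in(0,1)$ and put $\bar\alpha=1-\alpha$.

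A *design* consists of a global part $u\in\mathbb R^{n\times r}$ and binary masks $M_1,\dots,M_K$, all of which may depend on $G$. Device $k$ holds $W_k=u\odot M_k$, and $\rho_k$ is the fraction of zeros in $M_k$. The masks are *nested* if their supports form a chain under inclusion.

Let $P_k$ project onto the column space of $W_k$. The error after personalization is
$$
\Delta_k=\inf_{v}\sup_x\|W_kv(x)-G\phi_k(x)\|=\|(I-P_k)G\|. \tag{1}
$$
The infimum is over all maps $v$, and the last norm is the operator norm. The infimum is attained by $v=W_k^+G\phi_k$. Thus one personalized $r\times r$ layer after $\phi_k$ suffices, and $\alpha$ is its size relative to the global part.

### B. Problem Formulation

Column operations turn the top $r$ rows of $G$ into the identity. Hence all errors vanish at ratio $(r-1)/n$, as in [8]. To go further, fix $\gamma\in[0,\infty)^K$ and $E\in(0,\infty)^K$, and require
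$$
\rho_k\ge\alpha+t\gamma_k,\qquad \Delta_k\le e^{-E_k/t}\qquad(k\in\mathcal K). \tag{2}
$$
We call $(\gamma,E)$ *attainable* if, for every sufficiently small fixed $t>0$, a design satisfying (2) exists with probability tending to one as $n\to\infty$ (w.h.p.). We call it *unattainable* if this probability tends to zero for every sufficiently small $t$.

## III. Error Analysis

### A. The Attainable Region

Let $h$ be the binary entropy in nats. For integers $0\le j\le1/\bar\alpha$, put
$$
H_j=-j\bar\alpha\ln\bar\alpha-(1-j\bar\alpha)\ln(1-j\bar\alpha).
$$
There are $e^{nH_j+o(n)}$ ways to choose $j$ disjoint sets of $\bar\alpha n$ rows. The increments
$$
\beta_j=H_j-H_{j-1}=\bigl(1-(j-1)\bar\alpha\bigr)\,h\!\left(\frac{\bar\alpha}{1-(j-1)\bar\alpha}\right)
$$
decrease from $\beta_1=h(\alpha)$. They are positive exactly for $j\le J:=\lceil1/\bar\alpha\rceil-1$.

The *cost* of $c\in[0,\infty)^K$ for a group $\Gamma\subseteq\mathcal K$ is
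$$
C_\Gamma(c)=\int_0^\infty\max\{c_k:k\in\Gamma,\ E_k>y\}\,dy, \tag{3}
$$
where an empty maximum is zero. Define
$$
\mathcal R(E)=\operatorname{conv}\bigcup_{(\Gamma_1,\dots,\Gamma_J)}\{c\ge0:\ C_{\Gamma_j}(c)\le\beta_j\text{ for all }j\}.
$$
The union is over ordered partitions of $\mathcal K$, with empty groups allowed. This compact polytope is closed under decreasing coordinates within $[0,\infty)^K$.

**Theorem 1:** In the model of Section II, for every $K$, $\alpha$ and $E$:

(a) If $\gamma$ is in the interior of $\mathcal R(E)$, then $(\gamma,E)$ is attainable.

(b) If $\gamma\notin\mathcal R(E)$, then $(\gamma,E)$ is unattainable.

*Proof:* See the Appendix.

*Remark 1:* For one device, the optimal error is
$$
\exp\left(-\frac{h(\alpha)+o(1)}{\rho-\alpha}\right)\qquad\text{as }\rho\downarrow\alpha .
$$
It is positive, but smaller than every power of $\rho-\alpha$.

*Remark 2:* For $\alpha\le1/2$, the region is the single constraint $C_{\mathcal K}(\gamma)\le h(\alpha)$. For two devices with $0<\gamma_1<\gamma_2$ and $E_1\ge E_2$, it reads
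$$
\gamma_1E_1+(\gamma_2-\gamma_1)E_2\le h(\alpha).
$$
If device 2 takes its stand-alone exponent $h(\alpha)/\gamma_2$, then $E_1=E_2$. Device 1 then gains no exponent from its additional weights.

### B. Restricted Designs

**Theorem 2:** Let $\alpha\in(0,1)$ and $C_{\mathcal K}(\gamma)>h(\alpha)$. Then $(\gamma,E)$ is unattainable in each of the following settings.

(a) The masks must be nested.

(b) The column space of $u$ must be $U$, and $\Delta_k$ is replaced by $\|u-W_k\|_F/(\sqrt r\,\sigma_{\min}(u))$.

*Proof:* See the Appendix.

*Remark 3:* The quantity in (b) is a scale-free form of the weight error in Assumption 2 of [1]. Both settings lose part of the region when $\alpha>1/2$ and two exponents differ. Indeed, if $E_1>E_2$, then $(\beta_2/E_1,\beta_1/E_2,0,\dots,0)$ lies in $\mathcal R(E)$ and has cost $C_{\mathcal K}=\beta_1+(1-E_2/E_1)\beta_2>h(\alpha)$.

*Remark 4:* Theorem 1(a) also bounds the root-mean-square error under every data distribution. The lower bounds extend to that error for features uniform on the sphere, provided that each $W_k$ has condition number $e^{o(1/t)}$. We do not prove this extension without the proviso. All results concern the pruned models held by the devices, rather than the gradient of the dense model studied in Theorem 1 of [1].

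## IV. Pruning Ratio and Bandwidth Fraction Optimization

The latency constraint (46) of [1] has the form
$$
(1-\rho_k)(p_k+q_k/b_k)\le a_k,\qquad \sum_kb_k\le1. \tag{4}
$$
Here $b_k$ is the bandwidth fraction and $a_k>0$ is the time left after the personalized update. The numbers $p_k,q_k>0$ are the computation time and the full-band upload time of the unpruned head.

**Theorem 3:** Let $x$ be the largest number in $(0,1]$ such that $xp_k<a_k$ for all $k$ and
$$
b_k=\frac{xq_k}{a_k-xp_k}
$$
satisfies $\sum_kb_k\le1$. This allocation minimizes the infimum of $\max_k\Delta_k$ over designs obeying (4).

*Proof:* The device with the largest required ratio cannot beat the single-device optimum at that ratio. Giving every device the same mask matches this optimum, which is nondecreasing in the ratio. It therefore suffices to minimize the largest required ratio. By (4), a kept fraction $x$ is feasible for device $k$ exactly when $xp_k<a_k$ and $b_k\ge xq_k/(a_k-xp_k)$. ∎

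*Remark 5:* The resulting error is zero for large $n$ if $1-x<\alpha$. Just above $\alpha$, it is given by Remark 1 with $\rho=1-x$.

## V. Examples

### A. Nested and Unrestricted Masks

For $\alpha=3/4$, we have $\beta_1\approx0.562$ and $\beta_2\approx0.477$. Take $\gamma=(1,4)$ and $E=(0.45,0.13)$. Separate groups cost $0.45<\beta_2$ and $0.52<\beta_1$, so this pair is attainable. One group costs $0.84>\beta_1$, so nested masks cannot attain it.

### B. Bandwidth Allocation

Take ten devices with $a_k=p_k=1$, $q_1=\dots=q_9=1/18$ and $q_{10}=1/2$. The required ratios are $q_k/(b_k+q_k)$. Their sum is strictly convex, and all its partial derivatives equal $-2$ at $b=(1/9,\dots,1/9,0)$. The rule of [1] therefore prunes the last head completely. Theorem 3 gives $b_k=q_k$ and ratio $1/2$ on every device, which permits zero error for $\alpha>1/2$.

## VI. Conclusions

For a Gaussian linear head and worst-input error, we determined the simultaneous error exponents near the lossless pruning ratio. Personalization makes these errors far smaller than a linear bound suggests, while sharing one head couples them across devices. Efficient constructions and nonlinear heads remain open.

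## Appendix

Constants $C$ and $O(\cdot)$ may depend on $\alpha,K,\gamma,E$, but not on $t$ or $n$. Further dependence is shown by a subscript. Unless stated otherwise, $o(1)$ refers to $n\to\infty$. We write $x_Z$ for $x$ with its entries outside $Z$ set to zero. W.h.p. the singular values of $G$ lie in $[1/C,C]$. We also use the following published results, where $A$ has $\ell$ columns and $0<\eta<1$.

- **Restricted invertibility [13].** Some $\lfloor(1-\eta)^2\|A\|_F^2/\|A\|^2\rfloor$ columns form a matrix with least singular value at least $\eta\|A\|_F/\sqrt\ell$.
- **Pietsch factorization [14].** Deleting at most $\eta\ell$ columns leaves operator norm at most $\sqrt{\pi/2}\,\|A\|_{\infty\to2}/\sqrt{\eta\ell}$.
- **Majorization [15].** Suppose that, for each $j$, the $j$ largest entries of a nonnegative vector sum to at most the $j$ largest entries of $\beta$. Then the vector is coordinatewise below a convex combination of permutations of $\beta$.

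### A. Lower Bound

Part (a) of the first lemma is known [9]. Part (b) uses the same net method.

**Lemma 1:** Fix $\kappa,\theta>0$. There are $\lambda=\lambda(\kappa)\in(0,1)$ and $\lambda'=\lambda'(\kappa,\theta)>0$ such that the following hold w.h.p.

(a) $\|x_Z\|\ge\lambda\|x\|$ for all $x\in U$ and $|Z|\ge r+\kappa n$.

(b) Let $x,y\in U$ be unit vectors with $\operatorname{dist}(x,\mathbb Ry)\ge\theta$, and let $a^2+b^2=1$. If $O$ is disjoint from $Z\cup Z'$ and $|Z|+|Z'|+|O|\ge2r+\kappa n$, then
$$
\|x_Z\|+\|y_{Z'}\|+\|(ax-by)_O\|\ge\lambda'.
$$

*Proof:* For (b), write $[x,y]=G\Xi$. The singular values of $\Xi$ lie in $[\theta/C,C]$. Such triples $(\Xi,a,b)$ have a $\lambda'$-net of size $(C/\lambda')^{2r+2}$.

A violation gives a net point at which the $q\ge2r+\kappa n$ listed entries have norm at most $C\lambda'$. These entries are jointly Gaussian with covariance at least $\theta^2I/(Cn)$. The event thus has probability at most $(C\lambda'/\theta)^q$. A union bound over the net and the $5^n$ choices of sets tends to zero for small $\lambda'$. The same argument with one vector proves (a). ∎

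**Proof of Theorem 1(b) and Theorem 2:** Suppose $\gamma\notin\mathcal R(E)$. Since $\mathcal R(sE)=\mathcal R(E)/s$, there is $\chi\in(0,1/2)$ with $\gamma\notin(1+\chi)\mathcal R(E')$, where $E'=(1-\chi)E$. In this proof, costs are computed with $E'$, and $\varepsilon_k=e^{-E'_k/t}$. We choose $\kappa$ small, then $t$ small, and then $n$ large.

*1) Reduction to columns.* Let $\delta_k^2$ be the average of $\sin^2\angle(w,U)$ over the columns $w$ of $W_k$, with a zero column counted as one. Under (2), $W_k$ has rank $r$, so
$$
\delta_k\le\|(I-P_U)P_k\|=\|(I-P_k)P_U\|\le C\Delta_k.
$$
Hence $\delta_k\le t\varepsilon_k$, which is all that we use. This also holds in the setting of Remark 4, because $\delta_k\le C\operatorname{cond}(W_k)\|(I-P_k)G\|_F/\sqrt r$.

By Markov's inequality, all but $Kt^2r$ column indices are *good*, meaning that the column $w_k$ of each $W_k$ has $\sin\angle(w_k,U)\le\varepsilon_k$.

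*2) Supports are almost equal or almost disjoint.* Fix a good index. Let $Z_k$ and $S_k$ be the pruned and kept positions. Put $\hat w_k=w_k/\|w_k\|$, and choose a unit $x_k\in U$ within $2\varepsilon_k$ of it. Consider only the *active* devices, those with $|Z_k|\ge r$. Lemma 1(a) gives $|Z_k|<r+\kappa n$ and
$$
\|(\hat w_k)_A\|\ge\lambda/2\qquad\text{for }A\subseteq S_k,\ |A|\ge\kappa n. \tag{5}
$$

Write $k\sim l$ if both $S_k\setminus S_l$ and $S_l\setminus S_k$ have fewer than $\kappa n$ elements. If $k\not\sim l$, then (5) gives $\operatorname{dist}(x_k,\mathbb Rx_l)\ge\lambda/4$. Since both columns are cut from $u$, they agree on $O=S_k\cap S_l$. Lemma 1(b), with $(a,b)$ proportional to $(\|w_k\|,\|w_l\|)$, now forces $|S_k\cap S_l|<\kappa n$. Every $S_k$ has $(\bar\alpha+O(\kappa))n$ elements, so $\sim$ is an equivalence relation.

If $k\sim l$, then $w_k-w_l$ has at least $n-2\kappa n\ge r+\kappa n$ zeros. Applying Lemma 1(a) to its projection on $U$ gives
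$$
\|\hat w_k-\hat w_l\|\le8\max(\varepsilon_k,\varepsilon_l)/\lambda.
$$
Represent each class by the vector $x=x_l$ of a member with the smallest $\varepsilon_l$. Then $\|x_{Z_k}\|\le10\varepsilon_k/\lambda$ for every member $k$.

*3) Counting patterns.* Put $L=2\beta_1/\min_kE'_k$. Define
$$
c_k=\frac{\min\{|Z_k|-r,\lfloor Ltn\rfloor\}}{tn}
$$
for active devices, and $c_k=0$ otherwise. We claim that w.h.p., for every good column and any $j$ of its classes,
$$
j\le1/\bar\alpha,\qquad\sum_{l=1}^jC_{\Gamma_l}(c)\le(1+\chi)H_j. \tag{6}
$$

Let $x^1,\dots,x^j$ be the representatives. Removing the overlaps of their kept sets leaves disjoint sets of size $(\bar\alpha+O(\kappa))n$. This gives $j\le1/\bar\alpha$. Together with (5), it also gives $\sigma_{\min}[x^1,\dots,x^j]\ge\lambda/4$.

For $k\in\Gamma_l$, let $Z'_k$ index the $r+tnc_k$ entries of $x^l$ that are smallest in absolute value, with ties broken by index. These sets are nested within a class, and $\|x^l_{Z'_k}\|\le10\varepsilon_k/\lambda$. By Lemma 1(a), $|Z_k\cup Z'_k|<r+\kappa n$. Each $Z'_k$ therefore differs in $O(\kappa n)$ positions from the complement of one of the disjoint sets. The number of possible families $(Z'_k)$ is at most
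$$
\exp\bigl(nH_j+O(\kappa\ln(1/\kappa))n\bigr). \tag{7}
$$

For a class $\Gamma_l$, put $Z^l=\bigcup_{k\in\Gamma_l}Z'_k$ and $s_i=\min\{\varepsilon_k:k\in\Gamma_l,\ i\in Z'_k\}$. By Cauchy–Schwarz,
$$
\sum_{i\in Z^l}|x^l_i|/s_i\le C_\kappa\sqrt n. \tag{8}
$$
Let $q_l=|Z^l|-r\le Ltn$. By (3), the product of the $q_l$ largest $s_i$ is $e^{-nC_{\Gamma_l}(c)}$.

*4) Probability of one pattern.* Write $[x^1,\dots,x^j]=G\Xi$. Split the rows of $\Xi$ into $\lceil t^{-2}\rceil$ fixed blocks of nearly equal size. By Carathéodory's theorem, the average of their $j\times j$ Gram matrices is a convex combination of at most $K^2+1$ of them. The union $I$ of these blocks has $|I|=O(t^2n)$ and $\sigma_{\min}(\Xi_I)\ge2\tau$, where $\tau=t/C_\kappa$.

Round $\Xi_I$ to a net of mesh $\min_k\varepsilon_k$. There are $e^{O(tn)}$ choices of $I$ and the net point. After rounding, $\sigma_{\min}(\Xi_I)\ge\tau$, and (8) still holds with a larger constant.

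Fix these choices, and let $G'$ consist of the columns of $G$ outside $I$. Then $x^l=y^l+G'\xi^l$ for some $\xi^l$, where $[y^1,\dots,y^j]=G_I\Xi_I$. In law, this matrix is the sum of a matrix of independent $N(0,\tau^2/n)$ entries and an independent remainder. Condition on that remainder and on $G'$. The vectors $y^l$ are then independent.

Minimizing the left side of (8) over $\xi^l$ is a linear program. It has a minimizer whose residual vanishes on a set $T\subseteq Z^l$ of $r-|I|$ independent rows of $G'$. Since $|Z^l\setminus T|=O(tn)$, there are $e^{O(t\ln(1/t))n}$ choices of $T$.

For fixed $T$, the entries $y^l_T$ determine $\xi^l$. Given them, the other residuals are independent Gaussians of variance $\tau^2/n$. Use any $q_l$ of these residuals and the volume of a weighted $\ell_1$ ball. The probability of (8) is at most
$$
\frac{(C_\kappa n/t)^{q_l}}{q_l!}\,e^{-nC_{\Gamma_l}(c)}
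\le\exp\bigl(-nC_{\Gamma_l}(c)+O_\kappa(t\ln(1/t))n\bigr).
$$
Multiplying over $l$ and summing over all choices, including (7), proves (6).

*5) Averaging.* Taking $j=1$ in (6) gives $c_k\le3L/4$. Thus no truncation occurred, and $|Z_k|\le r+tnc_k$ for every device.

By (6) and majorization, the vector of class costs is at most $(1+\chi)b$, where $b$ is a convex combination of permutations $(\beta_{\pi(l)})_l$. For each $\pi$, multiply $c$ on $\Gamma_l$ by $\beta_{\pi(l)}/((1+\chi)b_l)$, leaving it zero if $b_l=0$. The result lies in $\mathcal R(E')$, because devices with zero coordinates can join any group at no cost. Averaging over $\pi$ gives $c\in(1+\chi)\mathcal R(E')$.

The average $\bar c$ over good columns lies in the same set. But (2) gives $\gamma_k\le\bar c_k+Kt+o(1)$, a contradiction for small $t$. This proves Theorem 1(b).

For Theorem 2, use $\{c\ge0:C_{\mathcal K}(c)\le\beta_1\}$ in place of $\mathcal R$. It suffices to show that a good column has at most one class. For nested masks, two active kept sets cannot be almost disjoint. In setting (b), let $u_i$ be the unpruned column. Then $\sin\angle(w_k,u_i)\le\|u_i-w_k\|/\sigma_{\min}(u)$, so good columns can be defined by this angle. All $\hat w_k$ are then close to one another, and (5) excludes two classes. ∎

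### B. Construction

We plant a nearly sparse vector in a random subspace and show that the planting is undetectable. The planted model is standard; see [16]. The two-point computation follows the approach to random subspheres in [17]. For a subspace $V$, write $\tau_V(M)=\operatorname{tr}(MP_V)/\dim V$.

**Lemma 2:** Let $m\to\infty$. Let $s_1\le\dots\le s_m$ take values in a fixed finite subset of $(0,1]$, each with a limiting frequency. Let $z$ of them be below one. Suppose $d/m\to a$, $z/m\to\zeta$, $0<a<\zeta<1$, and
$$
\lim\frac1m\sum_{i>d}\ln\frac1{s_i}<h(a)-2\zeta h(a/\zeta). \tag{9}
$$
Take independently a uniform permutation $\pi$, a standard Gaussian vector $g$, and a uniform $(d-1)$-dimensional subspace $Y\subset\mathbb R^m$. Put
$$
x_i=s_{\pi(i)}g_i/\sqrt m,\qquad\theta=x/\|x\|,\qquad V=\mathbb Rx+Y.
$$
Let $T=\{i:\pi(i)\le z_0\}$, where $z_0/m$ converges. Then:

(a) The law of $V$ is within $o(1)$ of uniform in total variation.

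(b) W.h.p. over $V$, $\mathbb E[x_Tx_T^\top\mid V]\preceq(4s_{z_0}^2/d)I+R$, where $R\succeq0$ and $\operatorname{tr}R=o(1)$.

(c) W.h.p. over $V$, uniformly over symmetric $M$ with $\|M\|\le1$,
$$
\mathbb E\bigl[\,|\theta^\top M\theta-\tau_V(M)|\mid V\bigr]=o(1).
$$
If $d-(m-z_0)=\Omega(m)$, the same holds with $\tau_{V\cap\mathbb R^T}(M)$ in place of $\theta^\top M\theta$.

*Proof:* *1) A two-point identity.* The inner product of two independent uniform unit vectors in $\mathbb R^d$ has density $k_d(1-q^2)^{(d-3)/2}$, where $k_d\sim\sqrt{d/2\pi}$. Put
$$
\omega_d(q)=(k_d/k_m)(1-q^2)^{-(m-d)/2}.
$$
Two independent uniform unit vectors in a uniform $d$-subspace have joint density $\omega_d$ relative to two independent uniform unit vectors in $\mathbb R^m$.

Let $L(V)$ be the density of $V$ relative to the uniform law, whose expectation we denote by $\mathbb E_0$. It is the average of the density of $\theta$ over the unit sphere of $V$. Consequently, the following two measures coincide.

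- Draw $V$ uniformly, weight by $L(V)^2$, and draw two independent copies of $(x,\pi)$ given $V$.
- Draw two independent copies of $(x,\pi)$, weight by $\omega_d(q)$ with $q=\langle\theta,\theta'\rangle$, and draw $V$ uniformly subject to containing both.

In particular, for $F=F(x,\pi)$ and $L_F=L\,\mathbb E[F\mid V]$,
$$
\mathbb E_0\|L_F\|^2=\mathbb E[\langle F,F'\rangle\omega_d(q)]. \tag{10}
$$
Tensors in this formula carry the Frobenius norm.

*2) Uniform integrability.* Put $d'=d-\lfloor\delta m\rfloor$ and $N_0=d'-\lfloor\delta m\rfloor$ for a small $\delta>0$. The planted $d'$-subspace is the range of an $m\times d'$ matrix that equals $\sqrt m\,x$ on a uniform unit vector and is standard Gaussian on its complement. By Jensen's inequality, $\mathbb E\omega_{d'}$ is at most the second moment of this matrix's likelihood ratio. Gaussian integration, row by row, gives
$$
\mathbb E\omega_{d'}\le\mathbb E\prod_{i=1}^m\left[1-\tilde q^2(1-s_{\pi(i)}^2)(1-s_{\pi'(i)}^2)\right]^{-1/2}.
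$$
Here $\tilde q$ is the inner product of independent uniform unit vectors in $\mathbb R^{d'}$.

Let $N$ count the rows where both $s$-values are below one. Only these rows contribute, and
$$
\Pr(N\ge N_0)\le\mathbb E\binom N{N_0}=\binom z{N_0}^2\Big/\binom m{N_0}.
$$
Bound up to $N_0$ factors, those with the smallest $s_{\pi(i)}$, by $(1-\tilde q^2)^{-1/2}$. Bound each remaining factor by $1/s_{\pi(i)}$. This yields
$$
\mathbb E\omega_{d'}\le\frac{k_{d'}}{k_{d'-N_0}}\left(1+\frac{\binom z{N_0}^2}{\binom m{N_0}}\prod_{i>N_0}\frac1{s_i}\right).
$$
By (9), this is bounded in $m$ for small $\delta$. Moreover, $\omega_d^{1+\delta}$ is at most a constant times $\omega_{d'}$. Hence $\omega_d$ is bounded in $L^{1+\delta}$.

*3) Limits.* Conditionally on the permutations, the central limit theorem gives $\sqrt m\,q\Rightarrow Z\sim N(0,1)$, and all moments stay bounded. Thus $\omega_d\Rightarrow\sqrt a\,e^{(1-a)Z^2/2}$, which is the density of $N(0,1/a)$ relative to $N(0,1)$.

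Let $\Theta_p(V)$ be the average of $y^{\otimes2p}$ over unit vectors $y\in V$. Expanding the square, and using (10) and uniform integrability, gives
$$
\mathbb E_0\|L_{\theta^{\otimes2p}}-\Theta_p\|^2=\mathbb E[q^{2p}\omega_d]-\|\Theta_p\|^2=o(m^{-p})\qquad(p=0,1,2). \tag{11}
$$
The case $p=0$ proves (a). Now pair (11) with $M^{\otimes p}$, whose Frobenius norm is at most $m^{p/2}$. The first two conditional moments of $\theta^\top M\theta$ match those of a uniform unit vector of $V$ up to $o(1)$. This proves the first part of (c).

For (b), put $\mu=\mathbb E\|x\|^2$, $\nu=\mathbb E\|x_T\|^2\le s_{z_0}^2$ and $f=x_T-(\nu/\mu)x$. Then $\mathbb E\langle f,x\rangle=0$ and $\psi:=\mathbb E\|f\|^2\le\nu$. The joint Gaussian limit of $\sqrt m\langle f,f'\rangle$ and $\sqrt m\,q$ has zero covariance. Hence $m\mathbb E[\langle f,f'\rangle^2\omega_d]=\psi^2+o(1)$, and (10) gives
$$
\mathbb E_0\|L_{ff^\top}-\psi I/m\|_F^2=o(1/m).
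$$
Together with (11), this shows that the conditional second moments of $f$ and $x$ are $\psi I/m$ and $\mu P_V/d$, up to $o(1)$ in trace norm. Now use $x_Tx_T^\top\preceq2ff^\top+2(\nu/\mu)^2xx^\top$ and $\nu\le\mu$.

*4) Coordinate sections.* First let $V$ be uniform, and let $T$ be uniform and independent of $(V,M)$. Impose the zero coordinates outside $T$ in random order. Let $N_i$ project onto the subspace after $i$ steps, and put $X_i=\operatorname{tr}(MN_i)/(d-i)$. For each remaining coordinate vector $e$, set $l_e=\|N_ie\|^2$ and $y_e=N_ie/\sqrt{l_e}$. If $e$ is chosen next, then
$$
X_{i+1}-X_i=\frac{X_i-y_e^\top My_e}{d-i-1},\qquad X_i=\sum_e\frac{l_e}{d-i}\,y_e^\top My_e.
$$
Each $l_e$ has a beta distribution with mean $(d-i)/(m-i)$ and variance $O(1/m)$. Thus the increments are $O(1/m)$, and their conditional means have $L^1$ norm $O(m^{-3/2})$. Summing the drift and martingale parts gives
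$$
\mathbb E|\tau_{V\cap\mathbb R^T}(M)-\tau_V(M)|=O(m^{-1/2}). \tag{12}
$$

Put $A=P_{V\cap\mathbb R^T}/\dim(V\cap\mathbb R^T)-P_V/d$, and define $A'$ from a second set $T'$. Taking $M=P_{V\cap\mathbb R^{T'}}$ in (12) shows that the bounded variable $m\langle A,A'\rangle$ tends to zero in probability.

Replacing two Gaussian spanning vectors of $V$ by $x,x'$ changes this variable by $O(1/m)$. Weighting by the uniformly integrable $\omega_d$ preserves the limit. By step 1 and (a), $m^2\mathbb E[\langle A,A'\rangle^2\mid V]=o(1)$ w.h.p. for two conditionally independent planted copies. Finally, Cauchy–Schwarz gives
$$
\mathbb E[\langle M,A\rangle^2\mid V]\le\|M\|_F^2\,\mathbb E[\langle A,A'\rangle^2\mid V]^{1/2}=o(1).\qquad∎
$$

**Proof of Theorem 1(a):** Since $\gamma$ is interior, there are $\chi>0$ and a finitely supported random choice of a partition and a strictly positive vector $c$ with
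$$
\mathbb Ec_k\ge\gamma_k+\chi,\qquad C_{\Gamma_j}(c)\le(1-\chi)\beta_j.
$$
As the $\beta_j$ decrease, we may drop empty groups and renumber. Put $\varepsilon_k=e^{-(1+\chi)E_k/t}$ and $\varepsilon=\min_k\varepsilon_k$.

*1) One random column.* Draw the partition and $c$. Start with $T_1=\{1,\dots,n\}$ and $V_1=U$. For group $j$, work in $\mathbb R^{T_j}$ with $m=|T_j|$ and $d=\dim V_j$. Set
$$
z_k=m-\lfloor(\bar\alpha-tc_k)n\rfloor,\qquad s_i=\min\bigl(\{1\}\cup\{\varepsilon_k:k\in\Gamma_j,\ z_k\ge i\}\bigr).
$$
Draw $(x^j,\pi_j,Y_j)$ from the conditional law of Lemma 2 given $V_j$. Device $k\in\Gamma_j$ keeps the positions $i\in T_j$ with $\pi_j(i)>z_k$. Let $T_{j+1}$ consist of the positions of $T_j$ kept by no member of $\Gamma_j$. Store $x^j$ on $T_j\setminus T_{j+1}$, and continue with $V_{j+1}=Y_j\cap\mathbb R^{T_{j+1}}$.

At this stage,
$$
m/n=1-(j-1)\bar\alpha+O(t),\qquad d=m-(n-r)-(j-1).
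$$
The sum in (9) is $(1+\chi)C_{\Gamma_j}(c)n+o(n)\le(1-\chi^2)\beta_jn+o(n)$. The right side of (9), multiplied by $m$, is $(\beta_j+O(t\ln(1/t)))n$. So (9) holds for small $t$.

By induction and Lemma 2(a), each $V_j$ is within $o(1)$ of uniform given $T_j$. Whenever another group follows, the dimension condition of Lemma 2(c) holds because $(j+1)\bar\alpha<1$.

Declare the draw failed if some $V_j$ is exceptional in Lemma 2, or if some $\|x^j\|\notin[\sqrt{\bar\alpha}/2,2]$. On failure, set all vectors to zero. W.h.p. over $U$, the conditional failure probability is $o(1)$. Fix such a $U$.

Device $k\in\Gamma_j$ sees $w_k=y_k-e_k$, where $y_k=x^j\in U$ and $e_k$ is its pruned part. Lemma 2(b) gives a deterministic $R\succeq0$ with
$$
\mathbb Ee_ke_k^\top\preceq(C\varepsilon_k^2/n)I+R,\qquad\operatorname{tr}R=o(1). \tag{13}
$$
The space $V_{j+1}$ has codimension one in $V_j\cap\mathbb R^{T_{j+1}}$, so Lemma 2(c) can be applied successively. Uniformly over fixed subspaces $Q\subseteq U$, it gives, with probability $1-o(1)$,
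$$
\|P_Qy_k\|^2=(\dim Q/r+o(1))\|y_k\|^2. \tag{14}
$$

*2) Removing the remainder.* The matrix $R$ may have eigenvalues much larger than $1/n$. We cancel them using Kashin representations [18] and random sparsification [19].

Let $\Pi$ project onto the eigenvectors of $R$ with eigenvalue above $\varepsilon^2/n$. Its rank is $o(n)$. By (13), $b_k=\Pi e_k$ satisfies $\mathbb E\|b_k\|^2=o(1)$, while $(I-\Pi)e_k$ has second moment at most $C\varepsilon_k^2I/n$.

The stored column has bounded norm. Its entries are therefore at most $C/\sqrt n$ in absolute value outside a set $B$ of at most $\alpha n/4$ positions.

Apply Lemma 1(a) to the uniform subspace $U^\perp$, with $\kappa=\alpha/4$. W.h.p., every $y\in U^\perp$ has at least $\alpha n/2$ entries of size at least $\|y\|/(C\sqrt n)$. Thus $\|y_{B^c}\|_1\ge\sqrt n\|y\|/C$. By duality, there is $b'_k$ vanishing on $B$ with
$$
b'_k-b_k\in U,\qquad\|b'_k\|_\infty\le C\|b_k\|/\sqrt n.
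$$

Put $p=\varepsilon^2$. Independently for each $i\notin B$, reserve position $i$ for device $k$ with probability $p$, for each $k$, and leave it unchanged with probability $1-Kp$. A position reserved for $k$ stores $Kw_k(i)+b'_k(i)/p$. Device $k$ keeps it, and all other devices prune it.

Device $k$ now sees
$$
\tilde w_k=w_k+b'_k+\xi_k=y_k+(b'_k-b_k)-(I-\Pi)e_k+\xi_k.
$$
Given the draw, $\xi_k$ has independent centered entries of variance at most $C(p+\|b_k\|^2/p)/n$. Therefore $f_k=(I-P_U)\tilde w_k$ satisfies, for large $n$,
$$
\mathbb Ef_kf_k^\top\preceq C\varepsilon_k^2I/n,\qquad\mathbb E\|\tilde w_k-y_k\|^2\le C\varepsilon_k^2. \tag{15}
$$

*3) Selecting columns.* Put $\eta=t^2$, and draw $\ell=\lfloor(1-\eta)r\rfloor$ independent columns in this way. Let $X_k$ and $F_k$ be the projections of device $k$'s matrix on $U$ and $U^\perp$. Every deletion below is made for all devices.

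By symmetrization, contraction [20] and (15),
$$
\mathbb E\|F_k\|_{\infty\to2}\le\ell\sup_{\|y\|=1}\mathbb E|\langle f_k,y\rangle|+2\sqrt{\ell\,\mathbb E\|f_k\|^2}\le C\varepsilon_k\sqrt n.
$$
For a column of $X_k$, let $Q$ be the orthogonal complement in $U$ of the other columns. It is independent of that column, and $\dim Q\ge\eta r$. By (14) and (15), the column has distance at least $\sqrt\eta/C$ from the span of the others with probability $1-O(\eta)$.

Markov's inequality and the law of large numbers now give an outcome with the following properties for every $k$.

- $\|F_k\|_{\infty\to2}\le C\varepsilon_k\sqrt n$.
- Only $O(\eta r)$ columns fail the distance test. These include all failed draws.
- The average of $c_k$ is at least $\gamma_k+\chi/2$, and only $O(pnr)$ positions are reserved.

Delete the columns that fail the test. Then $\|X_k^+\|_F^2$, which is the sum of the inverse squared distances, is at most $Cr/\eta$. So all but $\eta r$ singular values of $X_k$ are at least $\eta/C$. Apply restricted invertibility to the projection onto the corresponding right singular vectors, and apply Pietsch factorization to $F_k$. After $O(\eta r)$ deletions in total,
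$$
\sigma_{\min}(X_k)\ge\eta^2/C,\qquad\|F_k\|\le C\varepsilon_k/\sqrt\eta. \tag{16}
$$

*4) Completing the basis.* There are $r'=O(\eta r)$ missing columns. Let $Q_k$ be the orthogonal complement in $U$ of the range of $X_k$; it has dimension $r'$.

Start with the zero map $A:\mathbb R^{r'}\to U$. For $k=1,\dots,K$, add to $A$ the isometry onto $Q_k$ from a polar decomposition of $P_{Q_k}A$, multiplied by $3^{-k}$. This makes $\sigma_{\min}(P_{Q_k}A)\ge3^{-k}$, and the later steps reduce it by at most $3^{-k}/2$. Also $\|A\|\le1$.

Append $A$ to the global part, unpruned on every device. If $v=X_ka+Ab$, projecting on $Q_k$ gives $\|b\|\le C\|v\|$. Then (16) gives $\|a\|\le C\|v\|/\eta^2$. Hence every unit vector of $U$ is within $C\varepsilon_k\eta^{-5/2}$ of the range of $W_k$. For small $t$ and large $n$,
$$
\Delta_k\le Ct^{-5}e^{-(1+\chi)E_k/t}\le e^{-E_k/t},
$$
$$
\rho_k\ge\alpha+t(\gamma_k+\chi/2)-O(t^2)\ge\alpha+t\gamma_k.
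$$
This is (2). ∎
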